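\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{The price of projection in sufficient dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-projection ensembles estimate a dimension reduction subspace from low-dimensional views of the covariates, and have been seen to improve when applied a second time. We determine what can be learned from such views. Suppose that each of $n$ Gaussian covariate vectors in $\R^p$ may be examined through at most $d$ linear measurements, chosen in $r$ adaptive rounds, where $\log p\le d\ll p$. For every multi-index model and every $r$, we prove that the minimax sample size for estimating the central subspace has exact order $(p^2/d)(p/d)^{\gamma_r}$. The exponent $\gamma_r$ is obtained from the inverse moments of the model by an explicit recursion. No smoothness or noise condition is imposed, and the lower bound holds for all procedures, whatever their running time. The upper bound is attained by an ensemble of random projections that contain the directions found in the previous round. A second round can reduce the sample size by an arbitrarily large power of $p/d$. With unlimited rounds the rate is governed by the generative leap exponent, a quantity introduced to describe conjectured computational barriers, which here describes an information-theoretic one.
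\end{abstract}

\noindent\textbf{Keywords:} Adaptivity, central subspace, inverse regression, minimax lower bound, random projection.

\section{Introduction}

In many regression problems, a response $Y$ depends on a $p$-dimensional covariate $X$ only through a few linear combinations $A_0^TX$. \emph{Sufficient dimension reduction} aims to estimate the span of $A_0$ without modelling the form of this dependence. When $p$ is large it is attractive to work only with low-dimensional projections of the covariates. These are cheap to store and to analyse, and in compressive acquisition they are all that is recorded.

\citet{ZC} proposed a method of this kind. They fit a base regression method to many random projections of the data, keep the best projection from each group, and aggregate the winners by a singular value decomposition. They found that applying the method again to its own output can improve it substantially, and they suggested a sequential version whose projections contain the directions already found. Their theory controls the Monte Carlo error of the ensemble. It leaves open three statistical questions that concern any projection-based method. How much information is lost by projecting? Could a better choice of projections lose less? And what is gained by repeating the procedure?

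In this paper, we answer these questions for Gaussian covariates when each observation has a limited budget of measurements. We allow any procedure that takes at most $d$ linear measurements of each covariate vector, in $r$ rounds. The measurements may depend on all the responses and on everything seen in earlier rounds, and observations may be revisited. Theorem~\ref{thm:main} shows that the smallest sample size at which the whole central subspace can be estimated is
\begin{equation}\label{eq:intro}
n_r\asymp\frac{p^2}{d}\Bigl(\frac pd\Bigr)^{\gamma_r}.
\end{equation}
With complete data, regular models need of order $p$ observations, or $p^2$ scalar measurements. The factor $(p/d)^{\gamma_r}$ is therefore the price of projection. It depends on the model only through the pattern of its nonzero inverse moments. In a single-index model whose first nonzero inverse moment has order $k$,
\begin{equation}\label{eq:single}
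\gamma_r=k-2+\frac1{1+(k-1)+\dots+(k-1)^{r-1}}.
\end{equation}
For a quadratic link and $d\asymp\sqrt p$, for instance, one round needs of order $p^2$ observations, two rounds need $p^{7/4}$ and three need $p^{5/3}$.

With several indices the answer is richer, because partial knowledge of one direction makes the others easier to see. One round is governed by the number of inverse moments needed to span the central subspace. Unlimited adaptivity is governed by the generative leap exponent (Theorem~\ref{thm:infty}), which may be far smaller. The recursion in Section~\ref{sec:exponent} gives every intermediate case. The examples in Section~\ref{sec:examples} show that a second round can lower the exponent from any positive integer to zero, and that learning the directions one after another can be polynomially suboptimal.

Inverse moments have been used for dimension reduction since \citet{Li} and \citet{CW}. For complete Gaussian data, \citet{DPLB} and \citet{DLB} showed that they determine the sample size needed by low-degree polynomial methods, through the \emph{generative exponent} and the \emph{generative leap exponent}; see also \citet{DIKR} and \citet{LM}. Those lower bounds apply to restricted classes of algorithms. Ours restrict the measurements and leave the computation free. Our recursion resembles the state evolution of message passing for multi-index models \citep{Troiani}, read on a logarithmic scale.

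Ensembles of selected random projections go back to \citet{CS}. Learning from a few measurements per observation has been studied for linear prediction \citep{CSS,HK} and for covariance estimation \citep{AKS}. The orders $p^2/d$ and $p^3/d^2$ that arise there correspond to the two simplest one-round cases of \eqref{eq:intro}. \citet{ACD} and \citet{ACST} study the value of adaptivity for sparse mean estimation. Closest in spirit is the work on ridge bandits \citep{LH,Huang,RHJR}, where the learner chooses the covariate itself and a weak estimate is improved by aligning later queries with it. We borrow that principle. The strategy of bounding the growth of this alignment appears in \citet{SER} and \citet{RHJR}. To our knowledge, the dependence on the number of rounds in our problem was not known even for one index, and no earlier result covers general multi-index models.

Section~\ref{sec:setting} describes the setting and the algorithm, and Section~\ref{sec:rounds} states the main results. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:discussion} discusses limitations and extensions. The proofs are in the Appendix.

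\section{Statistical setting and methodology}\label{sec:setting}

Write $\mathcal A_{p\times d_0}:=\{A\in\R^{p\times d_0}:A^TA=I\}$, let $\cS(A)$ be the column space of $A$, and let $P_W$ be the orthogonal projection onto a subspace $W$. Suppose that $X\sim N_p(0,I)$, and that the conditional law of $Y\in\R$ given $X$ depends only on $Z:=A_0^TX$, where $A_0\in\mathcal A_{p\times d_0}$ is unknown. We call the law of $(Z,Y)$ the \emph{link}, and keep it fixed as $p$ grows. Our only assumption on the link is that $d_0\ge1$ is minimal: the law of $Y$ given $Z$ is not a function of $P_VZ$ for any proper subspace $V$. Then $\cS(A_0)$ is the central subspace. With independent, centred additive noise it is also the central mean subspace. For $\hat A\in\mathcal A_{p\times d_0}$, we use the loss $d_{\mathrm F}(\hat A,A_0):=2^{-1/2}\|\hat A\hat A^T-A_0A_0^T\|_F$.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. An \emph{$r$-round procedure with budget $d$} first sees $Y_1,\dots,Y_n$. In round $j\in[r]$ it chooses, for each $i$, a possibly empty matrix $\mathbf P_{i,j}$ with $p$ rows, and then sees the vectors $\mathbf P_{i,j}^TX_i$. Its choices may be randomised and may depend on everything seen before that round. For each $i$, the matrices $\mathbf P_{i,1},\dots,\mathbf P_{i,r}$ have at most $d$ columns in total. The procedure ends by returning $\hat A\in\mathcal A_{p\times d_0}$.

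Fix $\varepsilon\in(0,1/2]$. Let $n_r=n_r(p,d)$ be the least $n$ for which some such procedure satisfies
\begin{equation}\label{eq:success}
\PP\{d_{\mathrm F}(\hat A,A_0)\le\varepsilon\}\ge3/4\qquad\text{for all }A_0\in\mathcal A_{p\times d_0}.
\end{equation}
The procedure may know the link. Define $n_\infty$ in the same way, with no limit on the number of rounds. Throughout, $m:=p/d$.

The ensemble of \citet{ZC} is a one-round procedure for any base method, and its double version is a two-round procedure. The budget is the total dimension of the projections applied to a single observation. With their default tuning this exceeds $p$, so the budget imposes no restriction. Our results apply when it is much smaller than $p$, as when different projections are evaluated on different subsamples.

\subsection{The anchored random projection ensemble}

For $z$ in a Euclidean space, define the symmetric Hermite tensors $h_k(z)$ by
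\[
e^{t^Tz-\|t\|^2/2}=\sum_{k\ge0}\langle h_k(z),t^{\otimes k}\rangle/\sqrt{k!}.
\]
For a subspace $W\subseteq\R^p$, the tensor $h_k^W(X):=P_W^{\otimes k}h_k(X)$ is a function of $P_WX$. Enumerate the rationals as $y_1,y_2,\dots$, and let $\phi_\ell(y):=\mathbf 1\{y\le y_\ell\}$. The \emph{inverse moments} of the link are
\[
T_{\ell,k}:=\E\{\phi_\ell(Y)h_k(Z)\},\qquad\ell,k\ge1.
\]
Let $\cT$ be the family of all of them, and $\cT_J$ the subfamily with $\ell,k\le J$. We identify a tensor $T$ of order $k$ with the polynomial $t\mapsto\langle T,t^{\otimes k}\rangle$ on $\R^{d_0}$. Its derivative in direction $u$ is $\partial_uT=kT[u]$, where $T[u]$ denotes contraction with $u$.

In Algorithm~\ref{alg}, every projection in a given round consists of a common subspace $W$, the \emph{anchor}, and an independent random part. A screening step finds the few directions of the anchor that carry signal. These are used, together with $Y$, as the response in an inverse regression on the random parts. The average of these regressions supplies the next anchor.

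\begin{algorithm}[!ht]
\caption{Anchored random projection ensemble}\label{alg}
\textbf{Input}: $d$, $d_0$, $\varepsilon$, an order $J$, and sizes $N_1,\dots,N_r$.

Draw a uniformly random orthonormal basis of $\R^p$. Let $H_0,H_1$ be spanned by two disjoint sets of $\lfloor\varepsilon^2p/(8d_0)\rfloor$ basis vectors, and let $G_a\subseteq H_a$ be spanned by $\lfloor d/4\rfloor$ of them. Read these subscripts modulo $2$. Set $W=G_1$.

\For{$j\in[r]$}{
Let $H=H_{j+1}$ if $j<r$, and $H=H_j^\perp$ if $j=r$.

For each of $2N_j$ unused observations, draw an orthonormal basis $\mathbf Q_i$ of a uniformly random $\lfloor d/2\rfloor$-dimensional subspace of $H$. Measure $P_WX_i$ and $\mathbf Q_i^TX_i$.

\emph{Screening.} For $\ell,k\le J$, use the first $N_j$ observations to estimate $\E\{\phi_\ell(Y)h_k^W(X)\}$ by a tensor supported on a $d_0$-dimensional subspace of $W$, as in Lemma~\ref{lem:screen}. Let $U$ be the sum of these subspaces.

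\emph{Aggregation.} Let the vector $\psi_i$ list the entries of $\phi_\ell(Y_i)h^U_{k-1}(X_i)$, $\ell,k\le J$, in an orthonormal basis of $U$. Summing over the other $N_j$ observations, set
$\hat M=\frac{\dim H}{\lfloor d/2\rfloor N_j}\sum_i\mathbf Q_i\mathbf Q_i^TX_i\psi_i^T$.

If $j<r$, set $W=G_{j+1}+\cS(\hat M)$.
}
\textbf{Output}: The leading $d_0$ left singular vectors of $\hat M$.
\end{algorithm}

The length of $\psi_i$ is bounded in terms of $J$ and $d_0$. Hence $\dim W\le d/2$ once $d$ is large, and the budget is respected.

\section{Choice of the number of rounds}\label{sec:rounds}

\subsection{The exponent}\label{sec:exponent}

Call $w:\R^{d_0}\setminus\{0\}\to[0,\infty)$ a \emph{weighting} if $\{0\}\cup\{u:w(u)\ge s\}$ is a subspace for every $s$. These subspaces are nested. There is therefore an orthonormal basis $e_1,\dots,e_{d_0}$, which we call \emph{adapted}, such that $w(u)=\min\{w(e_a):e_a^Tu\ne0\}$. Write a polynomial $f$ in the coordinates $t_a=e_a^Tt$, and give the monomial $t^\beta$ the weight $\sum_a\beta_aw(e_a)$. Let $\ord_w(f)$ be the least weight of a monomial of $f$, with $\ord_w(0)=\infty$, and set
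\[
\kappa_w(u):=\min_{T\in\cT}\ord_w(\partial_uT).
\]
Given $\gamma\ge0$, define
\begin{equation}\label{eq:recursion}
w_0\equiv1,\qquad w_j(u):=\min\bigl\{1,\ (\kappa_{w_{j-1}}(u)-\gamma)_+\bigr\}.
\end{equation}
The exponent $\gamma_r$ is the solution in $\gamma$ of
\begin{equation}\label{eq:gamma}
\max_{u\ne0}\kappa_{w_{r-1}}(u)=\gamma.
\end{equation}
Lemma~\ref{lem:algebra} shows that this solution exists and is unique, and that $\cT$ may be replaced by a finite family $\cT_{J_0}$, where $J_0$ depends only on the link.

A weighting records a state of knowledge: we can name a $d$-dimensional subspace that captures a proportion $m^{-w(u)}$ of the direction $A_0u$. A random subspace gives $w\equiv1$. In state $w$, each measurement carries Fisher information of order $m^{-\kappa_w(u)}$ about $A_0u$. A round with $p^2m^\gamma$ measurements then raises the captured proportion to $m^{\gamma-\kappa_w(u)}$, truncated to $[1/m,1]$, which is \eqref{eq:recursion}. Equation \eqref{eq:gamma} says that the last round just completes the hardest direction.

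\subsection{A fixed number of rounds}

\begin{theorem}\label{thm:main}
Fix a link, $r\in\mathbb N$ and $\varepsilon\in(0,1/2]$. There are constants $c,C>0$ such that, whenever $p\ge C$ and $\log p\le d\le cp$,
\[
c\,\frac{p^2}{d}\Bigl(\frac pd\Bigr)^{\gamma_r}\le n_r(p,d)\le C\,\frac{p^2}{d}\Bigl(\frac pd\Bigr)^{\gamma_r}.
\]
For any fixed $J\ge J_0$, Algorithm~\ref{alg} with $N_j=\lfloor n/(2r)\rfloor$ attains this order.
\end{theorem}

Algorithm~\ref{alg} uses no information about the link beyond $d_0$ and an upper bound on $J_0$. It also measures each observation only once, without looking at its response first. Knowing the link, revisiting observations and tailoring projections to responses can therefore each save only a constant factor. For $r=1$, projections drawn at random, independently of the data, are optimal.

Let $\bar k$ be the least $k$ such that the inverse moments of order at most $k$ are \emph{exhaustive}, meaning that no $u\ne0$ has $\partial_uT=0$ for all of them. Then $\gamma_1=\bar k-1$, so
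\[
n_1\asymp p\,(p/d)^{\bar k}.
\]
The condition $\bar k=1$ is the coverage condition of sliced inverse regression. It holds exactly when one round of projections carries no price.

\subsection{Unlimited rounds}

For a proper subspace $V\subset\R^{d_0}$, let $w_V$ be the weighting that equals $1$ on $V^\perp$ and $0$ elsewhere. Put
\[
k(V):=1+\min_{u\in V^\perp\setminus\{0\}}\kappa_{w_V}(u),\qquad k^\star:=\max_Vk(V).
\]
Thus $k(V)$ is the order of the first nonzero inverse moment of $P_{V^\perp}Z$ given $(Y,P_VZ)$, and $k^\star\le\bar k$ is the generative leap exponent of \citet{DLB}.

\begin{theorem}\label{thm:infty}
Fix a link and $\varepsilon\in(0,1/2]$. There are constants $c,C>0$ such that, whenever $p\ge C$ and $\log p\le d\le cp$,
\[
c\,\frac{p^2}{d}\Bigl(\frac pd\Bigr)^{(k^\star-2)_+}\le n_\infty(p,d)\le C\,\frac{p^2}{d}\Bigl(\frac pd\Bigr)^{(k^\star-2)_+}\times
\begin{cases}\log(p/d)&\text{if }k^\star=2,\\1&\text{otherwise.}\end{cases}
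\]
Algorithm~\ref{alg} attains the upper bound with $O(\log(p/d))$ rounds. Moreover, $\gamma_r\downarrow(k^\star-2)_+$ as $r\to\infty$.
\end{theorem}

\section{The value of a second round}\label{sec:examples}

Suppose first that the inverse moments of order below $k$ vanish, and that those of order $k$ are exhaustive. Every single-index model has this property for some $k$. A constant weighting $w$ then has $\kappa_w\equiv(k-1)w$. Let $S_j:=\sum_{i=0}^{j-1}(k-1)^i$. Taking $\gamma=k-2+1/S_r$ in \eqref{eq:recursion} gives $w_j=1-S_j/S_r$ for $j\le r$ and solves \eqref{eq:gamma}. This proves \eqref{eq:single}.

We consider four models. In the first two, $\epsilon$ is independent Gaussian noise; in the others, $Y$ is binary.
\begin{itemize}
\item Model A: $Y=e^{Z/\sqrt3}+\epsilon$, which is Model 4 of \citet{ZC}. Here \eqref{eq:single} holds with $k=1$.
\item Model B: $Y=2Z^2+\epsilon$ or $Y=5Z_1Z_2Z_3+\epsilon$, which are their Models 1 and 6. By symmetry, the first inverse moments vanish and the second are multiples of $\|t\|^2$. These are not all zero, since $\E\{Y^2(Z_1^2-1)\}>0$. Hence \eqref{eq:single} holds with $k=2$.
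\item Model C: $\PP(Y=1\mid Z)=\frac12+\frac18\{\sin Z_1+g(Z_1)\sin Z_2\}$, where $|g|\le1$ and the first nonzero Hermite coefficient of $g$ has degree $K\ge1$. The leading monomials are $t_1$ and $t_1^Kt_2$, so $\gamma_1=K$. With $\gamma=0$ we get $w_1(e_1)=0$, and hence $\kappa_{w_1}\equiv0$ and $\gamma_2=0$.
\item Model D: $\PP(Y=1\mid Z)=\frac12+\frac18g(Z_1)\{1+g(Z_2)\}$, where $g(z)=\cos z-e^{-1/2}$. The leading monomials are $t_1^2$ and $t_1^2t_2^2$. Along the recursion, $\kappa_w(e_1)=w(e_1)$ and $\kappa_w(e_2)=2w(e_1)+w(e_2)$.
\end{itemize}

\begin{table}[!ht]
\centering
\begin{tabular}{l|cccc|c}
&$\gamma_1$&$\gamma_2$&$\gamma_3$&$\gamma_4$&limit\\\hline
Model A&0&0&0&0&0\\
Model B&1&1/2&1/3&1/4&0\\
Single index, $k=3$&2&4/3&8/7&16/15&1\\
Model C&$K$&0&0&0&0\\
Model D&3&1&3/4&1/2&0
\end{tabular}
\caption{\small The exponent of the price of projection.}\label{tab}
\end{table}

Table~\ref{tab} gives the exponents. Repetition does not change the rate in Model A, and each further round gives a polynomial gain in Model B. In Model C, a second round removes the whole factor $(p/d)^K$. In Model D, dividing three rounds between the two directions leaves one of them a single round, which gives exponent $1$. The optimal exponent is $3/4$, with weights $(1,1)\to(1/4,1)\to(0,3/4)\to(0,0)$. Here the second direction is sought while only a vanishing proportion of the first has been captured.

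\section{Discussion and extensions}\label{sec:discussion}

We have found the minimax sample size for estimating the central subspace from projected Gaussian covariates, for every link and every fixed number of rounds. With unlimited rounds, a factor $\log(p/d)$ separates our bounds when $k^\star=2$. We have not tracked the dependence of the constants on the link or on $\varepsilon$.

The screening step is an exhaustive search in a space of dimension at most $d/2$, and we do not claim that it is efficient for large $d$. All other steps take polynomial time. The results of \citet{DLB} suggest that polynomial-time procedures need more data when $k^\star\ge3$ and $d$ is close to $p$. It would be interesting to find their exponent.

Finally, our lower bounds use a uniformly distributed $A_0$. When $A_0$ is sparse, \citet{ZC} observed that Cauchy projections outperform Gaussian ones. The analogue of \eqref{eq:recursion} in that case would have to track which sets of relevant coordinates a projection contains. We leave this open.

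\appendix
\section{Technical results and proofs}

We write $A$ for $A_0$, and note that $p^2/d=pm$. Constants $c,C>0$ may change from line to line, and do not depend on $p$, $d$, $n$ or $A$. We take $p$ and $m$ sufficiently large; since $d\ge\log p$, so is $d$.

\subsection{Algebraic preliminaries}

\begin{lemma}\label{lem:algebra}
There is $J_0$ such that $\kappa_w(u)=\min_{T\in\cT_{J_0}}\ord_w(\partial_uT)<\infty$ for every weighting $w$ and every $u\ne0$. Each $\kappa_w$ and each $w_j$ is a weighting, and $w_j\le w_{j-1}$. The map $w\mapsto\kappa_w$ is monotone, and \eqref{eq:gamma} has a unique solution.
\end{lemma}

\begin{proof}
We have $\ord_w(f)\ge s$ if and only if $f$ is a linear combination of products $\prod_i(u_i^Tt)$ with $\sum_iw(u_i)\ge s$. So $\ord_w(f)$ does not depend on the adapted basis. For homogeneous $f\ne0$, it is monotone in $w$ and $(\deg f)$-Lipschitz for the supremum norm.

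By Hilbert's basis theorem, the ideal of $\R[u,t]$ generated by the polynomials $\partial_uT(t)$, $T\in\cT$, is generated by those with $T\in\cT_{J_0}$ for some $J_0$. Multiplying by a polynomial cannot lower $\ord_w$, and the order of a sum is at least the least order of its terms. This gives the formula for $\kappa_w$. If $\kappa_w(u)=\infty$, then no $\PP(Y\le y_\ell\mid Z)$ has a Hermite expansion involving $u^TZ$, which contradicts the minimality of $d_0$.

Since $\partial_uT$ is linear in $u$, the function $\kappa_w$ is a weighting. So is $w_j$, and any basis adapted to $\kappa_{w_{j-1}}$ is adapted to $w_j$. Monotonicity and $w_1\le w_0$ give $w_j\le w_{j-1}$. Finally, the left side of \eqref{eq:gamma} is a continuous, nonincreasing function of $\gamma$ with values in $[0,J_0-1]$, so it has exactly one fixed point.
\end{proof}

Fix $J\ge J_0$. For a positive semidefinite $d_0\times d_0$ matrix $B$, define the symmetric matrix $\Phi(B)$ by
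\[
u^T\Phi(B)u:=\sum_{\ell,k\le J}k\bigl\langle T_{\ell,k}[u],B^{\otimes(k-1)}T_{\ell,k}[u]\bigr\rangle.
\]
Then $\Phi$ is monotone for the order $\preceq$, and $\Phi(sB)\succeq s^{J}\Phi(B)$ for $s\in[0,1]$. If $B=\diag(b)$ in some orthonormal basis, then
\begin{equation}\label{eq:diag}
u^T\Phi(B)u=\sum_\beta b^\beta Q_\beta(u),
\end{equation}
where $Q_\beta(u)$ is a positive multiple of the sum, over $T\in\cT_J$, of the squared coefficient of $t^\beta$ in $\partial_uT$. For a weighting $w$, put $D_w:=\sum_am^{-w(e_a)}e_ae_a^T$. This matrix does not depend on the adapted basis $(e_a)$.

\begin{lemma}\label{lem:phi}
(a) If $(f_a)$ is adapted to $\kappa_w$, then $\Phi(D_w)\succeq c\sum_am^{-\kappa_w(f_a)}f_af_a^T$, where $c$ may depend on $w$.

(b) There are subspaces $\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_L=\R^{d_0}$ such that $D_i(s):=P_{V_i}+s(P_{V_{i+1}}-P_{V_i})$ satisfies $\Phi(D_i(s))\succeq cD_i(s^{k^\star-1})$ for all $i<L$ and $s\in(0,1]$.
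\end{lemma}

\begin{proof}
(a) Work in a basis adapted to $w$. Let $Q$ be the sum of the $Q_\beta$ over monomials of weight at most $\kappa_w(f_a)$. The kernel of $Q$ is $\{0\}\cup\{\kappa_w>\kappa_w(f_a)\}$, which is orthogonal to $f_a$. Hence $Q(u)\ge c(f_a^Tu)^2$, and \eqref{eq:diag} gives $\Phi(D_w)\succeq cm^{-\kappa_w(f_a)}f_af_a^T$. Now average over $a$.

(b) Given $V_i\ne\R^{d_0}$, let $V_{i+1}^\perp:=\{0\}\cup\{u\in V_i^\perp:\kappa_{w_{V_i}}(u)\ge k^\star\}$. This is a proper subspace of $V_i^\perp$, since $k(V_i)\le k^\star$. Use coordinates compatible with $V_i\subset V_{i+1}$, and let ``degree'' mean degree in the $V_i^\perp$ coordinates.

A monomial of $T\in\cT$ of degree at most $k^\star$ contains no $V_{i+1}^\perp$ coordinate. Otherwise, differentiating in that coordinate would contradict the definition of $V_{i+1}$. So for $u\in V_i^\perp\setminus V_{i+1}^\perp$, some $\partial_uT$ with $T\in\cT_J$ contains a monomial that involves only $V_{i+1}$ coordinates and has degree at most $k^\star-1$. Let $Q$ be the sum of the $Q_\beta$ over all monomials of this form. The form $Q(u)+\|P_{V_i}u\|^2$ can vanish only on $V_{i+1}^\perp$, so it is at least $c\|P_{V_{i+1}}u\|^2$.

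By \eqref{eq:diag}, $u^T\Phi(D_i(s))u\ge s^{k^\star-1}Q(u)$. Also $\Phi(D_i(s))\succeq\Phi(P_{V_i})\succeq cP_{V_i}$; this is trivial for $i=0$, and is otherwise the claim for $i-1$ with $s=1$. Averaging the two bounds completes the induction.
\end{proof}

\subsection{Upper bounds}

For a subspace $W\subseteq\R^p$, write $B_W:=A^TP_WA$. Let $b:=\dim(H_0)/p$, and let $\Omega$ be the event that
\[
\|B_{H_a}-bI\|_{\op}\le m^{-1/2}\quad\text{and}\quad B_{G_a}\succeq I/(8m),\qquad a=0,1.
\]
If $W$ is uniformly random of dimension $s$, the entries of $B_W-(s/p)I$ have mean zero and variance at most $2s/p^2$. Hence $\PP(\Omega^c)\le C/d$. On $\Omega$, every anchor satisfies $B_W\succeq I/(8m)$. Since $\E\{h_k(X)\mid Z\}=A^{\otimes k}h_k(Z)$, we also have
\begin{equation}\label{eq:moment}
\E\{\phi_\ell(Y)h_k(X)\}=A^{\otimes k}T_{\ell,k}.
\end{equation}
In the next two lemmas we consider round $j$, condition on the past, assume $\Omega$, and write $N_j=N=\nu pm$ with $\nu\ge1$.

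\begin{lemma}\label{lem:screen}
The screening step can be carried out so that, with probability at least $1-e^{-d}$,
\[
\nu\Phi(B_U)\succeq\nu\Phi(B_W)-(C/m)I.
\]
\end{lemma}

\begin{proof}
Fix $\ell,k\le J$, and let $T=T_{\ell,k}$ and $S=(P_WA)^{\otimes k}T$. Consider the symmetric $k$-tensors of unit Frobenius norm that are supported on some $2d_0$-dimensional subspace of $W$. This set has a $1/2$-net $\mathcal N$ of size at most $e^{Cd}$. For $F\in\mathcal N$, the variable $\phi_\ell(Y)\langle F,h_k^W(X)\rangle$ has mean $\langle F,S\rangle$ and variance at most $1$. Its median-of-means estimator $\hat\mu_F$ has error at most $C\{\log(1/\delta)/N\}^{1/2}$ with probability $1-\delta$, provided $N\ge C\log(1/\delta)$ \citep[Theorem 2]{LuM}. Take $\delta=e^{-d}/(J^2|\mathcal N|)$, which is allowed because $N\ge m^2d$.

Let $\hat S$ minimise $\max_{F\in\mathcal N}|\langle F,\hat S\rangle-\hat\mu_F|$ over symmetric tensors supported on a $d_0$-dimensional subspace of $W$. The tensor $S$ is feasible, and some $F\in\mathcal N$ has $\langle F,\hat S-S\rangle\ge\|\hat S-S\|/2$. So, with probability at least $1-e^{-d}$, we have $\|\hat S-S\|^2\le Cd/N=C/(\nu m^2)$ for all $\ell,k\le J$.

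For a unit vector $u$, let $x=P_WAB_W^{-1}u$. Then $\|x\|^2\le8m$ and $S[x]=(P_WA)^{\otimes(k-1)}T[u]$. The projection $I-P_U^{\otimes(k-1)}$ annihilates $\hat S[x]$. By Pythagoras' theorem,
\[
\bigl\langle T[u],(B_W^{\otimes(k-1)}-B_U^{\otimes(k-1)})T[u]\bigr\rangle=\bigl\|(I-P_U^{\otimes(k-1)})S[x]\bigr\|^2\le8m\|\hat S-S\|^2.
\]
Multiply by $k$ and sum over $\ell$ and $k$.
\end{proof}

\begin{lemma}\label{lem:round}
There are constants $c_1\in(0,1/8]$ and $\lambda_0$ such that the following holds with probability at least $1-1/(24d_0d)$.

(a) If $j<r$, $0\preceq D\preceq I$ and $\nu\Phi(B_W)\succeq D$, then the next anchor $W'$ satisfies $B_{W'}\succeq c_1(D+I/m)$.

(b) If $j=r$ and $\nu\Phi(B_W)\succeq\lambda_0I$, then $d_{\mathrm F}(\hat A,A)\le\varepsilon$.

The constants do not depend on $j$, $r$ or $\nu$.
\end{lemma}

\begin{proof}
Condition also on $U$, and assume the conclusion of Lemma~\ref{lem:screen}. Any $x\in H$ is orthogonal to $U$, so $(x^TX)h_{k-1}^U(X)=\sqrt k\,P_U^{\otimes(k-1)}h_k(X)[x]$. By \eqref{eq:moment},
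\[
M:=\E\hat M=P_HA\Theta,\qquad\text{where }\Theta\Theta^T=\Phi(B_U).
\]

The error $\Delta:=\hat M-M$ is the average of $N$ independent copies of a centred matrix $\xi$. The vector $\psi_i$ has bounded length and bounded moments, and $\E\|\mathbf Q_i^Tx\|^2\le\lfloor d/2\rfloor/\dim H$ for unit $x$. The Cauchy--Schwarz inequality, applied conditionally on $\mathbf Q_i$, gives $\E\|x^T\xi\|^2\le Cm$ and $\E\|\xi\|_F^4\le Cm^4d^2$. In particular, the covariance matrix $\Sigma$ of the entries of $\xi$ has $\|\Sigma\|_F^2\le Cpm^2$. It follows that
\[
\E\|\Delta\|_F^2\le\frac C\nu,\qquad\E\|A^T\Delta\|_F^2\le\frac C{\nu md},\qquad
\mathrm{Var}\|\Delta\|_F^2\le\frac{\E\|\xi\|_F^4}{N^3}+\frac{2\|\Sigma\|_F^2}{N^2}\le\frac C{p\nu^2}.
\]
Set $\sigma^2=C_1/\nu$ for a large constant $C_1\ge1$. By the Chebyshev and Markov inequalities, $\|\Delta\|_F\le\sigma$ and $\|A^T\Delta\|_F\le\sigma m^{-1/2}$ with the required probability.

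(a) The matrix $R:=2\Theta^T\Theta+2\sigma^2I$ dominates $\hat M^T\hat M$, so $P_{W'}\succeq\hat MR^{-1}\hat M^T$. Also $\hat M^TA=\Theta^TB_H+\Delta^TA$ and $\|R^{-1/2}\Theta^T\|_{\op}\le1$. Thus, for unit $u$,
\[
\|P_{W'}Au\|\ge b\|R^{-1/2}\Theta^Tu\|-2m^{-1/2}.
\]
Since $\|P_{W'}Au\|\ge(8m)^{-1/2}$ as well, we obtain $B_{W'}\succeq c(\Theta R^{-1}\Theta^T+I/m)$. Now $2\Theta R^{-1}\Theta^T=f(\Phi(B_U)/\sigma^2)$, where $f(s)=s/(1+s)$ is operator monotone and $1$-Lipschitz. By Lemma~\ref{lem:screen},
\[
f\bigl(\Phi(B_U)/\sigma^2\bigr)+\frac CmI\succeq f\Bigl(\Phi(B_U)/\sigma^2+\frac CmI\Bigr)\succeq f(D/C_1)\succeq\frac D{2C_1}.
\]
This proves (a).

(b) Here $H=H_r^\perp$ and $B_H\succeq I/2$. For large $\lambda_0$, the matrix $M$ has column space $\cS(P_HA)$, and its $d_0$th singular value $s_{d_0}$ satisfies $s_{d_0}^2\ge\lambda_0/(4\nu)$. By the perturbation theorem of \citet{Wedin}, the $d_{\mathrm F}$ distance from $\cS(\hat A)$ to $\cS(M)$ is at most $C\|\Delta\|_F/s_{d_0}\le C\lambda_0^{-1/2}\le\varepsilon/2$. The squared distance from $\cS(M)$ to $\cS(A)$ is $\mathrm{tr}\,B_{H_r}\le d_0(b+m^{-1/2})\le\varepsilon^2/4$.
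\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:infty}]
We use at most $3d_0d$ rounds. So $\Omega$ and all the conclusions of Lemma~\ref{lem:round} hold together with probability at least $3/4$.

For Theorem~\ref{thm:main}, let $\gamma=\gamma_r$ and suppose that $\nu\ge\lambda m^\gamma$ in every round, where $\lambda\ge1$. We claim that the anchor in round $j$ satisfies $B_W\succeq cD_{w_{j-1}}$, with $c$ independent of $\lambda$. This holds for $j=1$. If it holds for $j$, then Lemma~\ref{lem:phi}(a) gives
\[
\nu\Phi(B_W)\succeq c\lambda\sum_am^{\gamma-\kappa_{w_{j-1}}(f_a)}f_af_a^T,
\]
where we may take $c\le1$. For $j<r$, apply Lemma~\ref{lem:round}(a) with $D=c\sum_am^{-(\kappa_{w_{j-1}}(f_a)-\gamma)_+}f_af_a^T$. Since $D+I/m\succeq cD_{w_j}$, the claim holds for $j+1$. For $j=r$, equation \eqref{eq:gamma} gives $\nu\Phi(B_W)\succeq c\lambda I$, and Lemma~\ref{lem:round}(b) applies when $\lambda$ is large.

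For Theorem~\ref{thm:infty}, we pass through the subspaces of Lemma~\ref{lem:phi}(b). Suppose that $B_W\succeq c_1D_i(s)$; initially this holds with $i=0$ and $s=1/m$. Let $s\le s'\le1$. A round with
\begin{equation}\label{eq:step}
\nu=C\max\{1,s'/s^{k^\star-1}\}
\end{equation}
has $\nu\Phi(B_W)\succeq D_i(s')$, and so gives $B_{W'}\succeq c_1(D_i(s')+I/m)$. When $s'=1$, this dominates $c_1D_{i+1}(1/m)$, or $c_1I$ if $i+1=L$. Once $B_W\succeq c_1I$, a last round with $\nu=C$ suffices.

If $k^\star=1$, take $s'=1$ at each step, so that the values of $\nu$ sum to $O(1)$. Otherwise take $s'=\min(2s,1)$. This uses at most $d_0\lceil\log_2m\rceil+1\le3d_0d$ rounds. The values of $\nu$ sum to $O(\log m)$ if $k^\star=2$, and to $O(m^{k^\star-2})$ if $k^\star\ge3$.
\end{proof}

\subsection{Lower bounds}

From now on, $A$ is uniformly distributed on $\mathcal A_{p\times d_0}$. Let $w$ be a weighting with adapted basis $(e_a)$. Let $q\in[d_0]$ be such that $w(e_a)=0$ for $a>q$, and let $V:=\mathrm{span}(e_a:a>q)$. The directions $AV$ will be treated as known. For $\Lambda\ge1$, set
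\[
\tau_0:=\frac1{300d_0},\qquad\tau_a:=\tau_0\min\{1,\Lambda m^{-w(e_a)}\},\quad a\in[q].
\]
Run a procedure, taking its scalar measurements one at a time. Let $E_i$ be the span of the directions along which $X_i$ has been measured so far. Call the run \emph{regular} for as long as
\begin{equation}\label{eq:regular}
\|P_{E_i+AV}Ae_a\|^2\le\tau_a\qquad\text{for all }i\in[n],\ a\in[q].
\end{equation}
The next result bounds what can be learned during a regular run.

\begin{proposition}\label{prop:key}
Let $u\in V^\perp$ be a unit vector. Suppose that at most $nd+1$ subspaces $F\subseteq\R^p$, each of dimension at most $2d$, are announced during the run. Each announcement, and its timing, may depend on what the procedure has seen so far, on its internal randomness, and on $A(I-uu^T)$. Then
\[
\E\max_F\|P_FAu\|^2\le\frac{8\{d+\log(nd+1)\}}p+C_\Lambda\frac n{pm}\,m^{-\kappa_w(u)},
\]
where the maximum is over the announcements made while the run is regular, and is zero if there are none. The constant $C_\Lambda$ depends only on $\Lambda$, $w$ and the link.
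\end{proposition}

\begin{proof}
Condition on $A(I-uu^T)$ and the internal randomness. Then $AV$ is known, and $\theta:=Au$ is uniform on the unit sphere of a known subspace of dimension $p':=p-d_0+1$. We identify $V^\perp$ with $\R^q$.

\emph{Step 1: the likelihood.} We record an enlarged transcript. It starts with $\tilde Y_i:=(Y_i,P_VZ_i)$, $i\in[n]$, whose law does not depend on $\theta$. Orthonormalise the directions measured on $X_i$, successively, against $AV$ and each other, discarding zero vectors. This gives $x_{i,1},x_{i,2},\dots$, and we record $o_{i,s}:=x_{i,s}^TX_i$. The transcript determines everything the procedure sees. Each $x_{i,s}$ is a function of the earlier transcript and does not otherwise depend on $\theta$.

Let $v_i$ be the matrix with rows $v_{i,s}:=A^Tx_{i,s}\in\R^q$. For fixed directions, the law of $o_i$ given $(Z_i,Y_i)$ is $N(v_iZ_i',I-v_iv_i^T)$, where $Z':=P_{V^\perp}Z$. Let $\cL_v(o,\tilde Y)>0$ be the resulting density of $o$ given $\tilde Y$, relative to the standard Gaussian law. Write $\He_\beta$ for the product Hermite polynomials, with $\E\He_\beta(Z')^2=\beta!$, and $[t^\beta]$ for extraction of a coefficient. Mehler's formula gives
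\begin{equation}\label{eq:mehler}
\cL_v(o,\tilde Y)=\sum_\beta\zeta_\beta\,[t^\beta]\,e^{o^Tvt-\|vt\|^2/2},\qquad\zeta_\beta:=\E\{\He_\beta(Z')\mid\tilde Y\}.
\end{equation}
Almost surely, $\sup_\beta2^{-|\beta|}|\zeta_\beta|/\sqrt{\beta!}<\infty$. By Cauchy's estimates, the series then converges locally uniformly in $o$ and complex $v$ with $\|v\|_{\op}<1/4$, so it may be differentiated term by term.

Each direction is chosen before its outcome is seen. The conditional density of the next outcome on $X_i$, relative to $N(0,1)$, is therefore the ratio of the new value of $\cL_{v_i}(o_i,\tilde Y_i)$ to the old one.

\emph{Step 2: a surrogate experiment.} We modify the rows so that they are always small. Equip $\R^q$ with the norm $|z|_*^2:=\sum_az_a^2/\tau_a$. Condition \eqref{eq:regular} implies that $\sum_s|v_{i,s}|_*^2\le q$. Dropping the index $i$, write $v_s=v_s^0+\alpha_su$, where $v_s^0$ is orthogonal to $u$ for this norm. Given the earlier transcript, neither $v_s^0$ nor $\alpha_s-x_s^T\theta$ depends on $\theta$.

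Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\eta'|\le2$. With $\rho:=q/|u|_*^2$, put
\[
\tilde\alpha_s:=\alpha_s\,\eta\Bigl(\rho^{-1}\sum_{s'\le s}\alpha_{s'}^2\Bigr),\qquad\tilde v_s:=v_s^0+\tilde\alpha_su.
\]
Then $\|\tilde\alpha\|^2\le2\rho$. The Jacobian of $\alpha\mapsto\tilde\alpha$ is a diagonal contraction plus a matrix of Frobenius norm at most $8$, so it has operator norm at most $9$.

The surrogate experiment generates outcomes as in Step 1, with $\tilde v_i$ in place of $v_i$. This is well defined because later measurements do not change earlier rows. It halts just before any measurement that would make $\sum_s|v_{i,s}^0|_*^2>q$, a rule that does not involve $\theta$. For each $\theta$, the two experiments can be coupled to agree while the run is regular. It therefore suffices to bound the expected maximum over \emph{all} announcements in the surrogate.

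In the surrogate we always have $\sum_s|\tilde v_{i,s}|_*^2\le3q$, and hence
\begin{equation}\label{eq:sigma}
\tilde v_i^T\tilde v_i\preceq\diag(\sigma_1^2,\dots,\sigma_q^2),\qquad\sigma_a^2:=3q\tau_a\le\frac{\tau_a}{100\tau_0}.
\end{equation}
The transcript has density $\prod_i\cL_i$, where $\cL_i:=\cL_{\tilde v_i}(o_i,\tilde Y_i)$, relative to the law in which all outcomes are independent standard Gaussians.

\emph{Step 3: the information in one measurement.} Let $\partial_s$ denote the derivative of $\cL_i$ in $\tilde\alpha_{i,s}$. Put $\zeta_\beta^u:=\sum_au_a\zeta_{\beta+e_a}$ and
\[
\omega:=\sup\Bigl\{\prod_{a\le q}(\tau_a/\tau_0)^{\beta_a}:\ \zeta_\beta^u\text{ is not almost surely zero}\Bigr\}.
\]
We claim that, in the surrogate and for every $\theta$,
\begin{equation}\label{eq:fisher}
\E(\partial_s\log\cL_i)^2\le C\omega.
\end{equation}
The left side equals $\E_i\{(\partial_s\cL_i)^2/\cL_i\}$, where $\E_i$ refers to the law with the factor $\cL_i$ removed. Under this law each $o_{i,s}$ is standard Gaussian given the past. We pad with zero rows so that there are exactly $d$ outcomes.

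By \eqref{eq:sigma}, we can append $q$ further rows, with fresh standard Gaussian outcomes, so that the completed matrix $v$ has $v^Tv=\diag(\sigma_a^2)$. Integrating out the fresh outcomes recovers $\cL_i$ and $\partial_s\cL_i$ from their completed versions. The function $(x,y)\mapsto x^2/y$ is convex for $y>0$, so it suffices to treat the completed versions, which we call $\cL$ and $\partial_s\cL$.

The rows are predictable, so $\E_i(e^{o^Tvt-\|vt\|^2/2}\mid\tilde Y_i)=1$ for all $t$. As $v^Tv$ is deterministic, $G:=\diag(\sigma_a)^{-1}v^To$ is standard Gaussian and independent of $\tilde Y_i$. Now $\cL$ is the average of $\prod_a\mathcal M_{\sigma_a}(G_a,z_a)$ over the conditional law of $z=Z_i'$ given $\tilde Y_i$, where
\[
\mathcal M_\sigma(g,z)=(1-\sigma^2)^{-1/2}\exp\Bigl\{\frac{2\sigma gz-\sigma^2(g^2+z^2)}{2(1-\sigma^2)}\Bigr\}.
\]
For $\sigma\le1/10$ we have $\mathcal M_\sigma^{-2}\le e^{(g^2+z^2)/9}$. Jensen's inequality gives $\E_i\cL^{-2}\le C$.

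Differentiating the exponential in \eqref{eq:mehler} multiplies it by $(u^Tt)(o_s-v_s^Tt)$. Its coefficient of $t^\beta$ is $\sigma^\beta\He_\beta(G)/\beta!$. Therefore
\[
\partial_s\cL=\sum_\beta\zeta_\beta^u\,\frac{\sigma^\beta}{\beta!}\Bigl\{o_s\He_\beta(G)-\sum_a\beta_a\frac{(v_s)_a}{\sigma_a}\He_{\beta-e_a}(G)\Bigr\},
\]
and $|(v_s)_a|\le\sigma_a$. Gaussian hypercontractivity states that $\|\He_\beta\|_{L^l}\le(l-1)^{|\beta|/2}\sqrt{\beta!}$ for $l\ge2$ \citep[Chapter 5]{Janson}. Conditionally on $\tilde Y_i$, H\"older's inequality then bounds the $L^4$ norm of the braces by $C(|\beta|+1)7^{|\beta|/2}\sqrt{\beta!}$. Also $\|\zeta_\beta^u\|_{L^4}\le C(|\beta|+1)3^{|\beta|/2}\sqrt{\beta!}$. So each nonzero term has $L^4$ norm at most $C5^{|\beta|}\sigma^\beta\le C2^{-|\beta|}\omega^{1/2}$. Summing, $\|\partial_s\cL\|_{L^4}^2\le C\omega$, and \eqref{eq:fisher} follows from the Cauchy--Schwarz inequality.

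Next we bound $\omega$. Suppose that $\zeta_\beta^u$ is not almost surely zero. The products $\phi_\ell(Y)\He_{\beta'}(P_VZ)$ span a dense subspace of the square-integrable functions of $\tilde Y$, so one of them has nonzero inner product with $\zeta_\beta^u$. This inner product is a positive multiple of the coefficient of $t^{(\beta,\beta')}$ in $\partial_uT_{\ell,|\beta|+|\beta'|+1}$. The $V$ coordinates have weight zero, so $\sum_a\beta_aw(e_a)\ge\kappa_w(u)$. A minimal multi-index below $\beta$ with this property has size bounded in terms of $w$ and the link. All factors $\tau_a/\tau_0$ are at most $1$, and we conclude that
\begin{equation}\label{eq:omega}
\omega\le C_\Lambda m^{-\kappa_w(u)}.
\end{equation}

\emph{Step 4: from information to alignment.} The directions $x_{i,s}$ are orthonormal for each $i$. The chain rule, Step 2 and \eqref{eq:fisher} thus give $\E\|\nabla_\theta\log\cL_i\|^2\le Cd\omega$. Each $\nabla_\theta\log\cL_i$ is the sum of the conditional scores of the measurements on $X_i$. Conditional scores at different times are uncorrelated, so
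\[
\E\Bigl\|\nabla_\theta\log\prod_i\cL_i\Bigr\|^2\le Cnd\omega.
\]
Let $\mathcal I$ be the mutual information between $\theta$ and the surrogate transcript. As in \citet{Aras}, we bound it with a logarithmic Sobolev inequality. On the unit sphere of $\R^{p'}$ this reads $\mathrm{Ent}(f^2)\le2(p'-1)^{-1}\E\|\nabla f\|^2$ \citep{MW}. Apply it to $f^2=\prod_i\cL_i$ and integrate over transcripts, to obtain
\[
\mathcal I\le Cnd\omega/p=Cn\omega/m.
\]

A standard Gaussian vector in $\R^{p'}$ is $\theta$ times an independent radius of mean square $p'$. For a fixed subspace $F$ of dimension at most $2d$, Jensen's inequality therefore gives
\begin{equation}\label{eq:mgf}
\E\exp(p'\|P_F\theta\|^2/4)\le2^d.
\end{equation}
By the Donsker--Varadhan inequality, comparing the joint law of $\theta$ and the transcript with the product of their marginals,
\[
\frac{p'}4\,\E\max_F\|P_F\theta\|^2\le\mathcal I+\log(nd+1)+d.
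\]
Since $p'\ge p/2$, the result follows from \eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\gamma=\gamma_r$, and consider an $r$-round procedure with $n\le\lambda pm^{1+\gamma}$, where $\lambda\le1$. As $d\ge\log p$, the first term in Proposition~\ref{prop:key} is at most $C/m$.

Let $\mathcal B_0$ be any orthonormal basis of $\R^{d_0}$. For $j\in[r]$, take a basis adapted to $\kappa_{w_{j-1}}$, and let $\mathcal B_j$ consist of its members $f$ with $\kappa_{w_{j-1}}(f)\ge\gamma$. The other members have $w_j(f)=0$. Put $V^{(j)}:=\mathcal B_j^\perp$. These subspaces increase with $j$, by Lemma~\ref{lem:algebra}, and $\mathcal B_r$ is nonempty, by \eqref{eq:gamma}.

Let $E_i^{(j)}$ be the span of the directions measured on $X_i$ in rounds $1,\dots,j$, and put $E_i^{(r+1)}:=\cS(\hat A)$. Thus $E_i^{(j+1)}$ is determined at the end of round $j$. For $0\le j\le r$, let $\mathcal G_j$ be the event that
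\[
\bigl\|P_{E_i^{(j+1)}+AV^{(j)}}Af\bigr\|^2\le\tau_0\min\{1,\Lambda m^{-w_j(f)}\}\qquad\text{for all }i\in[n],\ f\in\mathcal B_j.
\]
The responses, and hence the $E_i^{(1)}$, are independent of $A$. The argument for \eqref{eq:mgf} gives $\E\max_i\|P_{E_i^{(1)}}Af\|^2\le C/m$, so $\PP(\mathcal G_0^c)\le C(1/m+1/\Lambda)$.

Now let $j\in[r]$ and $f\in\mathcal B_j$. Apply Proposition~\ref{prop:key} to the first $j$ rounds, with $w=w_{j-1}$, $V=V^{(j-1)}$ and $u=f$. At the end of round $j$, announce the subspaces $E_i^{(j+1)}+AV^{(j)}$. This is permitted because $f\perp V^{(j)}$. On $\mathcal G_{j-1}$, the run is still regular at that time. Since $\kappa_{w_{j-1}}(f)-\gamma\ge w_j(f)$,
\[
\E\Bigl\{\mathbf 1_{\mathcal G_{j-1}}\max_i\bigl\|P_{E_i^{(j+1)}+AV^{(j)}}Af\bigr\|^2\Bigr\}\le\frac Cm+C_\Lambda\lambda m^{-w_j(f)}.
\]
As $0\le w_j\le1$, Markov's inequality gives
\[
\PP(\mathcal G_{j-1}\setminus\mathcal G_j)\le C(1/m+1/\Lambda+C_\Lambda\lambda),
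\]
where $C$ does not depend on $\Lambda$ or $\lambda$. Choose $\Lambda$ large, then $\lambda$ small and $m$ large, so that $\PP(\mathcal G_r)\ge1/2$. On $\mathcal G_r$, any $f\in\mathcal B_r$ yields
\[
d_{\mathrm F}^2(\hat A,A)=d_0-\|\hat A^TA\|_F^2\ge1-\|\hat A^TAf\|^2\ge1-\tau_0>\varepsilon^2.
\]
Hence \eqref{eq:success} fails for some $A_0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:infty}]
If $k^\star\ge2$, choose $V$ with $k(V)=k^\star$, and let $w=w_V$. Then $\kappa_w\ge k^\star-1$ on $V^\perp$. If $k^\star=1$, let $V=\{0\}$ and $w\equiv0$. Consider a procedure with any number of rounds and $n\le\lambda pm^{1+(k^\star-2)_+}$.

Just before each measurement, announce the subspace $E_i+AV$ that it will create. At the end, announce $\cS(\hat A)$. In both cases, Proposition~\ref{prop:key} with $u=e_a$, $a\le q$, gives the bound $C/m+C_\Lambda\lambda m^{-w(e_a)}$. Choose $\Lambda$, $\lambda$ and $m$ as before. With probability at least $1/2$, every announcement $F$ made while the run is regular satisfies $\|P_FAe_a\|^2\le\tau_a$ for all $a\le q$. On this event, induction over the measurements shows that the run stays regular to the end. So $\|\hat A^TAe_1\|^2\le\tau_0$, and \eqref{eq:success} fails.

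It remains to identify the limit of $\gamma_r$. Since $n_r\ge n_{r+1}\ge n_\infty$, Theorem~\ref{thm:main} and the bound just proved give $\gamma_r\ge\gamma_{r+1}\ge(k^\star-2)_+$. For fixed $K\in\mathbb N$, take $s'=sm^{1/K}$ at each step in \eqref{eq:step}. This yields a successful procedure with at most $d_0K+1$ rounds, each with $\nu\le Cm^{(k^\star-2)_++1/K}$. By the lower bound in Theorem~\ref{thm:main}, $\gamma_{d_0K+1}\le(k^\star-2)_++1/K$. Let $K\to\infty$.
\end{proof}

\end{document}
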